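# Subsets with Second-Order Balance for Maximum-Likelihood Tomography in Õ(I + J/√ε) Ray Operations

Claude

*Autonomous unpublished manuscript*

Ordered subsets and long steps are the two usual ways of accelerating maximum-likelihood expectation-maximization (ML-EM). We ask how much they can save together on arbitrary, possibly inconsistent, data. Consider the unpenalized Poisson likelihood with $I$ rays, $J$ pixels, and a nonnegative system matrix with at most $d$ nonzero entries per row. We construct a randomized switched system that reaches a log-likelihood within $\varepsilon$ per count of the maximum in $d(I+J/\sqrt\varepsilon)$ arithmetic operations, up to a polylogarithmic factor. Apart from that factor, the cost of accuracy is independent of the number of rays. No condition number or subset balance is assumed. Instead, the method computes weighted subsets of about $J$ rays that control the curvature of the whole likelihood, and it drives each subsystem almost to equilibrium. In contrast, when $I\ge J\gtrsim\varepsilon^{-1/2}$, explicit discretizations of the continuous ML-EM system need order $I/\sqrt\varepsilon$ ray operations in the worst case. The polylogarithmic factor is large, so the result concerns complexity rather than practical speed.

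## 1. Introduction

The ML-EM algorithm [1] is the basic iterative method of emission tomography, and it converges slowly. It is commonly accelerated by using one subset of the rays at a time (OS-EM) [2] and by raising the correction factor to a power [3]. Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga [4] showed that the combination of these devices is a discretization of a switched differential equation, in which the power is the time spent in one subsystem. They proved stability by a Lyapunov function for consistent data with a unique positive solution and suitably balanced subsets. They also pointed out that no general rule is known for choosing the number of subsets and the step size. Behind this remark lies a quantitative question: how much work can subsets and long steps save when the data and the system matrix are arbitrary?

Let $\varepsilon$ be the error in log-likelihood per count. We call $O(d)$ arithmetic operations a *ray operation*, and $\tilde O$ hides powers of $\log(2IJ/\varepsilon)$. The known bound for ML-EM is $\tilde O(I/\varepsilon)$ ray operations [5–7]. Relaxed and primal-dual subset methods converge on noisy data [8, 9], but their guarantees are not uniform over system matrices. The variance-reduced Bregman method of [10] needs an additional regularity assumption. Stochastic dual averaging takes $\tilde O(J^2/\varepsilon^2)$ time, and its authors ask for accelerated or variance-reduced methods [11]. Interior-point methods such as [12] are preferable for extremely small $\varepsilon$, but they require dense linear algebra.

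In this paper, we prove that

$$\tilde O\left(I+J/\sqrt\varepsilon\right)$$

ray operations suffice, with probability at least $0.9$, for every unpenalized Poisson problem (Theorem 5). For general smooth convex sums, $M$ subsets improve an accelerated method only by a factor of $\sqrt M$ [13]. Here the accelerated cost $I/\sqrt\varepsilon$ is divided by the full factor $M=I/J$, until it meets the cost of reading the data. The method is a new switched system, and we make no claim about OS-EM itself.

Two earlier results are closest to ours. Agarwal et al. [14] proved a bound of the same form for least squares, and extended it to losses whose second derivatives are bounded above and below. Their bound contains a condition number and does not cover the Poisson loss or the nonnegativity constraint. Jambulapati, Lee, Liu, and Sidford [15] reduced sums of Huber-type losses to $\tilde O(J)$ terms by using dense $J\times J$ linear algebra. Our sampling argument follows their multiscale weights and the chaining of [16], and it estimates leverage scores as in [17].

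There are three new steps. First, nonnegativity of the matrix lets us compute the sampling weights from sparse systems of average condition number $\tilde O(1/\varepsilon)$. Second, we introduce a convex Lyapunov function for inconsistent data that also controls severely underestimated projections, which the likelihood gap does not. Third, we accelerate the subsystems without bounding the contrast of the image. We also use dual averaging [18], contraction toward the current iterate [19], and preconditioning by a subsample [20]. The subsystem solver is the coordinate method of [21] with a Bregman distance in the spirit of [22]. The benefit of nonnegative data for such methods was observed for least squares in [23].

## 2. System Description

Let $A\in R_+^{I\times J}$ have no zero row or column and at most $d$ nonzero entries per row. Let $y\in R_+^I$ be the data, with $N=\sum_iy_i>0$, and let $r\in R_+^I$ be a known background, possibly zero. Put $p(x)=Ax+r$. We minimize

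$$W(x)=\sum_js_jx_j-\sum_iy_i\log p_i(x),\qquad x\in R_+^J, \tag{1}$$

where $s\in R_{++}^J$ is given. For $s_j=\sum_iA_{ij}$, this is the Kullback-Leibler divergence $\mathrm{KL}(y,p(x))$ up to a constant.

We delete the rays with $y_i=0$. Pixels that meet no remaining ray are set to zero and deleted. We then take $s_jx_j/N$ as the new variables, rescale the columns of $A$ accordingly, and replace $y$ by $y/N$. The function $W/N$ becomes

$$f(x)=\sum_jx_j-\sum_iy_i\log p_i(x),\qquad y_i>0,\quad \sum_iy_i=1. \tag{2}$$

Fix a minimizer $e$ of $f$, which need not be unique or positive. The optimality condition $\langle\nabla f(e),e\rangle=0$ gives $\sum_je_j\le1$.

For $0<\varepsilon\le1$, put

$$L=\lceil C_0\log(2IJ/\varepsilon)\rceil,$$

where $C_0$ is a sufficiently large absolute constant. We use without comment that $L$ exceeds any given absolute constant. No attempt is made to optimize the powers of $L$.

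The system operates in rounds $\nu=0,1,\ldots$. Round $\nu$ has a level $G=2J(3/4)^\nu$ and a reference image $\bar x\in R_{++}^J$, which is the all-ones vector for $\nu=0$. As soon as $G\le\varepsilon$, we return $\bar x$. There are at most $L/100$ rounds, and $G>\varepsilon$ in each of them.

Within a round, define

$$v_{ij}=\frac{A_{ij}}{p_i(\bar x)},\qquad v_i=(v_{i1},\ldots,v_{iJ})^\top,\qquad \delta_i(x)=v_i^\top(x-\bar x).$$

Since $v_i^\top\bar x\le1$, we have $\delta_i(x)\ge-1$ for $x\ge0$. We use the scalar functions

$$\gamma(t)=\frac{t^2}{1+|t|},\qquad \Phi(t)=\mathrm{KL}(2+t,2)=(2+t)\log\left(1+\frac t2\right)-t.$$

The function $\gamma$ is even and convex, and $\Phi''(t)=1/(2+t)$. It follows that, for $\alpha\ge0$ and $x\ge0$,

$$\gamma(\alpha t)\le\max(\alpha,\alpha^2)\gamma(t),\qquad \gamma(t+t')\le2\gamma(t)+2\gamma(t'), \tag{3}$$

$$\Phi(t)\ge\tfrac14\gamma(t)\quad(t\ge-1),\qquad v_i^\top x\le1+\delta_i(x)\le2+\gamma(\delta_i(x)). \tag{4}$$

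A *weighted subset* is a vector $w\in R_+^I$ with support $B$. Put

$$\Gamma_w(\eta)=\sum_iw_i\gamma(v_i^\top\eta),\qquad U(x)=\sum_iw_i\Phi(\delta_i(x)),$$

and define $\Gamma_y$ in the same way as $\Gamma_w$. The sets

$$\mathcal K=\{x\ge0:\Gamma_y(x-\bar x)\le L^{15}G\},\qquad \mathcal Z=L^5(\mathcal K-\mathcal K)$$

are compact and convex, and $\mathcal Z$ is symmetric. We call $w$ *balanced to second order* if

$$\Gamma_y(\eta)\le L\,\Gamma_w(\eta)+G\quad\text{for all }\eta\in\mathcal Z, \tag{5}$$

$$U(e)\le L^2G,\qquad \sum_iw_i\le L,\qquad |B|\le L^{34}J. \tag{6}$$

The classical subset balance compares column sums, whereas (5) compares curvatures.

A round draws one weighted subset and passes through $n=L^{10}$ subsystems. If the earlier subsystems have ended at $z^1,\ldots,z^{m-1}$, we put $\tilde z^l=(\bar x+z^l)/2$ and

$$P_m(x)=\Big\langle\nabla f(\bar x)+\sum_{l<m}\nabla f(\tilde z^l),\,x-\bar x\Big\rangle+(L^7+mL^{-3})\,U(x). \tag{7}$$

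The $m$th subsystem is

$$\frac{dx}{dt}=-\mathrm{diag}(x)\nabla P_m(x). \tag{8}$$

Its nonlinear part involves only the rays in $B$, and $P_m$ is nonincreasing along its nonnegative solutions. Switching takes place at any point $z^m\ge0$ with

$$P_m(z^m)\le\inf_{x\ge0}P_m(x)+G/L. \tag{9}$$

Only (9) enters the analysis, so the trajectory of (8) need not be followed. The reference image of the next round is

$$\bar x^+=\frac1n\sum_{m=1}^n\tilde z^m. \tag{10}$$

Because $\bar x^+\ge\bar x/2$, we have $\bar x_j\ge2^{-\nu}$ in round $\nu$. Hence

$$v_{ij}\le2^\nu,\qquad \delta_i(e)\le2^\nu. \tag{11}$$

## 3. Theoretical Results

We begin with the Lyapunov function

$$V(x)=f(x)-f(e)+\langle\nabla f(x),x-e\rangle,\qquad x\in R_{++}^J.$$

**Proposition 1.** *The function $V$ is convex, and its value at the all-ones vector is at most $2J$. Moreover,*

$$f(x)-f(e)\le\tfrac12V(x),\qquad \sum_jx_j\le V(x)+2,\qquad \Gamma_y(e-\bar x)\le2V(\bar x). \tag{12}$$

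*For $z\ge0$ and $\tilde z=(\bar x+z)/2$,*

$$V(\tilde z)\le\tfrac12V(\bar x)+\langle\nabla f(\tilde z),z-e\rangle. \tag{13}$$

*Proof.* Write $\varphi(t)=t-1-\log t\ge0$. Direct calculation gives

$$\langle\nabla f(x),x-e\rangle=\sum_j(x_j-e_j)-1+\sum_iy_i\frac{p_i(e)}{p_i(x)}=f(x)-f(e)+\sum_iy_i\varphi\left(\frac{p_i(e)}{p_i(x)}\right).$$

The middle expression proves convexity and the second inequality in (12). The last expression proves the other two, since $\varphi(1+t)\ge\gamma(t)/2$ for $t>-1$. At the all-ones vector, $x-e\ge0$ and every component of $\nabla f(x)$ is at most $1$. Thus $V(x)\le2\langle\nabla f(x),x-e\rangle\le2J$ there.

Finally, $z-e=(\tilde z-e)+(\tilde z-\bar x)$. Convexity of $f$ gives

$$\langle\nabla f(\tilde z),z-e\rangle\ge\langle\nabla f(\tilde z),\tilde z-e\rangle+f(\tilde z)-f(\bar x)=V(\tilde z)-\big(f(\bar x)-f(e)\big),$$

and (13) follows from (12). □

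To construct balanced subsets, we use two published results.

**(F1)** (Agarwal et al. [14].) Let $C$ be an $I'\times J$ matrix of full column rank with at most $d$ nonzero entries per row, and put $\kappa=\mathrm{tr}(C^\top C)/\lambda_{\min}(C^\top C)$. Let $z$ minimize $\|Cz-\xi\|_2$, and let $0<\alpha<1$. A randomized algorithm finds $\hat z$ with $\|C(\hat z-z)\|_2\le\alpha\|Cz\|_2$, with constant probability, in $d(I'+\sqrt{J\kappa})\,\mathrm{polylog}(I'\kappa/\alpha)$ operations. Repeating it and keeping the smallest residual makes the failure probability exponentially small.

**(F2)** (Dual Sudakov inequality [24, Section 3.3].) Let $\|\cdot\|$ be a seminorm on $R^J$, and let $\xi$ be a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp(O((\mathbb E\|\xi\|)^2))$ sets of $\|\cdot\|$-diameter at most $1$.

**Theorem 2.** *Suppose that $V(\bar x)\le G$ at the start of a round. A weighted subset that is balanced to second order with probability at least $1-5/L$ can be drawn in $d(I+J/\sqrt\varepsilon)L^{O(1)}$ operations.*

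*Proof.* We divide the proof into five steps.

*Step 1: the size of $\mathcal Z$.* Put $\Omega=L^{26}G$, $H=4L^5$, $g_j=\sum_iy_iv_{ij}>0$, and

$$\omega_j(t)=\varepsilon g_jt+\sum_iy_i\left(\frac{v_{ij}t}H-\frac12\right)_+,\qquad t\ge0.$$

Each $\omega_j$ is convex and strictly increasing, with $\omega_j(0)=0$. For $x\in\mathcal K$, nonnegativity and (4) give

$$\sum_jg_jx_j\le2+L^{15}G,\qquad \sum_{i,j}y_i(v_{ij}x_j-2)_+\le\sum_iy_i(v_i^\top x-2)_+\le L^{15}G.$$

If $\eta=L^5(x-x')$ with $x,x'\in\mathcal K$, then $|\eta_j|\le L^5\max(x_j,x_j')$. Using also $\varepsilon\le\min(1,G)$, the inclusion $\mathcal Z-\mathcal Z\subset2\mathcal Z$, and (3), we obtain

$$\sum_j\omega_j(|\eta_j|)\le\Omega,\qquad \Gamma_y(\eta-\eta')\le16L^{25}G\le\Omega\qquad(\eta,\eta'\in\mathcal Z). \tag{14}$$

*Step 2: the scales.* Put $T_k=2^{-k}I\Omega$, and let $k_1$ be the first index with $T_{k_1}\le G/(LJ)$. Then $k_1\le L/1000$ and $\Omega/T_{k_1}\le2JL^{27}$.

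For $0\le k\le k_1$, define $a_j^k$ by $\omega_j(a_j^k)=T_k$. Let $c_i^k=\max_jv_{ij}a_j^k/H$ if this maximum exceeds $1$, and let $c_i^k=0$ otherwise. Since $\gamma(c)\le2(c-1/2)$ for $c\ge1$,

$$\sum_iy_i\gamma(c_i^k)\le2\sum_j\omega_j(a_j^k)=2JT_k.$$

Let $b_i^0$ be the larger of $c_i^0$ and the positive solution of $y_i\gamma(b)=\Omega$. Define recursively

$$Q_k=\sum_i\frac{y_i\,v_iv_i^\top}{1+b_i^k}+\mathrm{diag}\left(\frac{\varepsilon g_j}{a_j^k}\right),\qquad b_i^{k+1}=\max\left\{\frac{b_i^k}4,\ \sqrt{T_{k+1}\ell_i^k},\ c_i^{k+1}\right\},$$

where $\ell_i^k$ is any number with

$$v_i^\top Q_k^{-1}v_i\le\ell_i^k\le4\,v_i^\top Q_k^{-1}v_i. \tag{15}$$

For $a,b\ge0$, we have $\gamma(\max(b/4,a))\le\gamma(b)/4+4a^2/(1+b)$. Taking a trace gives $\sum_iy_i\ell_i^k/(1+b_i^k)\le4J$. Therefore,

$$\sum_iy_i\gamma(b_i^{k+1})\le\frac14\sum_iy_i\gamma(b_i^k)+18JT_{k+1}.$$

The sum is at most $3JT_0$ for $k=0$, so induction yields

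$$\sum_iy_i\gamma(b_i^k)\le36JT_k. \tag{16}$$

*Step 3: the cost.* Each $a_j^k$ solves a piecewise linear equation and is found by sorting. It remains to compute numbers satisfying (15).

Write $Q_k=C^\top C$, where $C$ has one row for each ray and one for each diagonal term. Rescale the columns so that the diagonal term of $Q_k$ becomes the identity. The smallest eigenvalue is then at least $1$. Since $b_i^k\ge c_i^k$, we have $v_{ij}a_j^k\le H(1+b_i^k)$. The trace is therefore

$$J+\sum_j\frac1{\varepsilon g_j}\sum_iy_iv_{ij}\frac{v_{ij}a_j^k}{1+b_i^k}\le J+\frac{HJ}\varepsilon.$$

Thus (F1) solves least-squares problems in $C$ in $d(I+J/\sqrt\varepsilon)L^{O(1)}$ operations.

For a standard Gaussian $\xi\in R^{I+J}$, the least-squares solution $z=Q_k^{-1}C^\top\xi$ is such that $v_i^\top z$ is centered Gaussian with variance $\sigma_i^2=v_i^\top Q_k^{-1}v_i$. If $\|C(\hat z-z)\|_2\le0.1$, then $|v_i^\top(\hat z-z)|\le0.1\sigma_i$. Use $L^2$ independent vectors $\xi$ at each scale. With probability at least $1-1/L$, for all $i$ and $k$, the root mean square of $v_i^\top\hat z$ lies in $[0.7\sigma_i,1.3\sigma_i]$. Its square divided by $0.49$ then satisfies (15). We condition on such an outcome.

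*Step 4: partitions of $\mathcal Z$.* We construct partitions $\mathcal P_k$ of $\mathcal Z$ such that

$$\log|\mathcal P_k|\le L^2\Omega/T_k \tag{17}$$

and any two points $\eta,\eta'$ of one cell satisfy

$$|v_i^\top(\eta-\eta')|\le b_i^k,\qquad |\eta_j-\eta_j'|\le2a_j^k\qquad\text{for all }i,j. \tag{18}$$

These partitions are used only in the analysis. By (14), we may take $\mathcal P_0=\{\mathcal Z\}$.

Within a cell of $\mathcal P_k$, (14) and (18) imply

$$(\eta-\eta')^\top Q_k(\eta-\eta')\le\Gamma_y(\eta-\eta')+2\varepsilon\sum_jg_j|\eta_j-\eta_j'|\le5\Omega.$$

Thus the cell lies in an ellipsoid. Apply (F2) to this ellipsoid and the seminorm

$$\max_i\frac{|v_i^\top\eta|}{(T_{k+1}v_i^\top Q_k^{-1}v_i)^{1/2}}.$$

The Gaussian mean in (F2) is at most $(10\Omega\log(2I)/T_{k+1})^{1/2}$. Hence the cell splits into $\exp(O(L\Omega/T_{k+1}))$ parts on which the first condition of (18) holds for $k+1$.

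Next, label coordinate $j$ as small if $|\eta_j|\le a_j^{k+1}$, and by $\lfloor\eta_j/a_j^{k+1}\rfloor$ otherwise. By (14), at most $\Omega/T_{k+1}$ coordinates are not small. By convexity of $\omega_j$, these satisfy $|\eta_j|/a_j^{k+1}\le\Omega/T_{k+1}$. There are therefore $\exp(O(L\Omega/T_{k+1}))$ labelings. Splitting by labels gives the second condition of (18), and summing a geometric series gives (17).

*Step 5: sampling.* Include the rays in $B$ independently with probabilities

$$\pi_i=\min\Big\{1,\ L^{32}\sum_{k=1}^{k_1}\frac{y_i\gamma(b_i^k)}{T_k}\Big\}>0.$$

Put $w_i=y_i/\pi_i$ for $i\in B$ and $w_i=0$ otherwise, so that $\mathbb Ew_i=y_i$.

Choose a representative $\eta^\circ$ in each cell of $\mathcal P_k$, taking $\eta^\circ=0$ if there is only one cell. Associate with the cell the set $S=\{i:|v_i^\top\eta^\circ|\ge2b_i^k\}$. We claim that, with probability at least $1-1/L$, all cells at all scales $1\le k\le k_1$ satisfy

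$$\sum_{i\in S}y_i\gamma(b_i^k)\le2\sum_{i\in S}w_i\gamma(b_i^k)+2G/L. \tag{19}$$

A term $w_i\gamma(b_i^k)$ with $\pi_i<1$ is at most $T_k/L^{32}$. The other terms are deterministic and may be split into pieces of at most that size. If (19) fails, the random sum has mean greater than $2G/L$ and is less than half its mean. Chernoff's inequality bounds the probability of this event by

$$\exp\left(-\frac{L^{31}G}{4T_k}\right)=\exp\left(-\frac{L^5\Omega}{4T_k}\right).$$

If $|\mathcal P_k|=1$, then $S$ is empty and (19) holds. Otherwise $L^2\Omega/T_k\ge\log2$ by (17), and the union bound over the cells is at most $2^{1-L^3/4}$. This proves the claim.

Now fix $\eta\in\mathcal Z$, and let $S_k$ be the set associated with its cell in $\mathcal P_k$. By (3) and (16), the rays with $|v_i^\top\eta|<3b_i^{k_1}$ contribute at most $324G/L$ to $\Gamma_y(\eta)$.

For any other ray, let $k$ be the first index with $|v_i^\top\eta|\ge3b_i^k$. We have $k\ge1$ because $0\in\mathcal Z$. Also $i\in S_k$ by (18), and $|v_i^\top\eta|<3b_i^{k-1}\le12b_i^k$. Conversely, every $i\in S_k$ satisfies $|v_i^\top\eta|\ge b_i^k$. Thus (19) yields

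$$\Gamma_y(\eta)\le\frac{324G}L+144\sum_{k=1}^{k_1}\sum_{i\in S_k}y_i\gamma(b_i^k)\le\frac{324G}L+288k_1\left(\Gamma_w(\eta)+\frac GL\right).$$

Since $k_1\le L/1000$, this proves (5).

Finally, $\Phi(t)\le t^2/2$ for $|t|\le1$, and $\Phi(t)\le t\log(1+t/2)$ for $t\ge1$. By (11) and (12),

$$\mathbb EU(e)\le2(1+\nu)\Gamma_y(e-\bar x)\le LG.$$

Moreover, $\mathbb E\sum_iw_i=1$, and $\mathbb E|B|\le L^{33}J$ by (16). By Markov's inequality, each condition in (6) fails with probability at most $1/L$. □

We next show that a balanced round decreases the Lyapunov function by a fixed factor.

**Theorem 3.** *Suppose that $V(\bar x)\le G$ and that $w$ is balanced to second order.*

*(i) If $m\le n$ and $z^1,\ldots,z^{m-1}$ satisfy (9), then $P_m$ has a minimizer $u$ on $R_+^J$ with $U(u)\le2L^{13}G$ and $\max_ju_j\le2^L$.*

*(ii) If $z^1,\ldots,z^n$ satisfy (9), then $V(\bar x^+)\le3G/4$.*

*Proof.* For $x,x'\ge0$, put

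$$q(x)=\nabla f\left(\frac{\bar x+x}2\right)-\nabla f(\bar x)=\sum_iy_i\frac{\delta_i(x)}{2+\delta_i(x)}\,v_i,$$

$$\Delta(x,x')=U(x)+U(x')-2U\left(\frac{x+x'}2\right).$$

We first bound $q$ in terms of the subset. For $a\ge-1$ and real $t$,

$$\left|\frac{at}{2+a}\right|\le\frac{2|a||t|}{1+|a|}\le2\gamma(a)+2\gamma(t).$$

Consequently,

$$\langle q(x),x-x'\rangle\le2L^{-5}\left[\Gamma_y(x-\bar x)+\Gamma_y(L^5(x-x'))\right]. \tag{20}$$

For $a\ge b\ge-1$, the number $\chi=\Phi(a)+\Phi(b)-2\Phi((a+b)/2)$ is at least $(a-b)^2/(4(2+a))$. If $a\le1$, it follows that $\gamma(L^5(a-b))\le12L^{10}\chi$. If $a>1$, then $a\le8\Phi(a)$ by (4), and

$$\gamma(L^5(a-b))\le L^5(a-b)\le\frac{L^{10}(a-b)^2}a+\frac a4\le12L^{10}\chi+2\Phi(a).$$

Summing over the subset gives

$$\Gamma_w(L^5(x-x'))\le12L^{10}\Delta(x,x')+2U(x)+2U(x').$$

For $x,x'\in\mathcal K$, both arguments of $\Gamma_y$ in (20) belong to $\mathcal Z$. By (4) and (5), we conclude that

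$$\langle q(x),x-x'\rangle\le L^7\Delta(x,x')+12L^{-4}U(x)+4L^{-4}U(x')+G/L. \tag{21}$$

Call $z$ *admissible for $P_l$* if $z\in\mathcal K$ and $P_l(z)\le\min_{\mathcal K}P_l+G/L$. Assume for the moment that $z^l$ is admissible for $P_l$ for $l=1,\ldots,m$. In the following calculation only, put $z^{m+1}=e$, which belongs to $\mathcal K$ by (12). Comparing $z^l$ with the midpoint of $z^l$ and $z^{l+1}$ gives

$$P_l(z^{l+1})\ge P_l(z^l)+L^7\Delta(z^l,z^{l+1})-2G/L. \tag{22}$$

Define

$$F_l(x)=\Big\langle\sum_{l'\le l}\nabla f(\tilde z^{l'}),\,x-\bar x\Big\rangle+(L^7+lL^{-3})U(x).$$

Then $F_0\ge0$, and

$$F_l(x)=P_l(x)+\langle q(z^l),x-\bar x\rangle,\qquad P_l(x)=F_{l-1}(x)+\langle\nabla f(\bar x),x-\bar x\rangle+L^{-3}U(x).$$

Together with (21) and (22), these identities give

$$F_l(z^{l+1})\ge F_{l-1}(z^l)+\langle\nabla f(\tilde z^l),z^l-\bar x\rangle+(L^{-3}-12L^{-4})U(z^l)-4L^{-4}U(z^{l+1})-\frac{3G}L.$$

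Sum over $l\le m$, insert the definition of $F_m(e)$, and use $m\le L^{10}$ and (6). The result is

$$\sum_{l=1}^m\left[\langle\nabla f(\tilde z^l),z^l-e\rangle+\frac{U(z^l)}{2L^3}\right]\le(2L^7+1)U(e)+\frac{3mG}L\le6L^9G.$$

By (13),

$$\sum_{l=1}^m\left[V(\tilde z^l)+\frac{U(z^l)}{2L^3}\right]\le\frac{mG}2+6L^9G\le L^{10}G. \tag{23}$$

All terms on the left are nonnegative. Using (4) and (5) once more, we obtain

$$U(z^m)\le2L^{13}G,\qquad V(\tilde z^m)\le L^{10}G,\qquad \Gamma_y(z^m-\bar x)\le8L^{14}G+G<L^{15}G. \tag{24}$$

We now prove by induction that (9) implies admissibility. Suppose that $z^1,\ldots,z^{m-1}$ are admissible. Then (24) holds with any point admissible for $P_m$ in place of $z^m$. In particular, it holds for a minimizer $u$ of $P_m$ on $\mathcal K$. The last inequality in (24) is strict, so $u$ is a local, and hence a global, minimizer on $R_+^J$.

If a point satisfying (9) lay outside $\mathcal K$, the segment joining it to $u$ would contain an admissible point $z$ with $\Gamma_y(z-\bar x)=L^{15}G$. This contradicts (24), and the induction is complete.

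By (12), (24), and $G\le2J$, we have $u_j\le2(2JL^{10}+2)\le2^L$. This proves (i). For (ii), convexity of $V$ and (23) with $m=n$ give

$$V(\bar x^+)\le G/2+6G/L\le3G/4.\qquad\square$$

## 4. Discretization

It remains to reach the switching condition (9) cheaply. Instead of integrating (8) accurately, we approach the minimum of $P_m$ by accelerated single-pixel steps.

Work under the assumptions of Theorem 3(i), and put $P=P_m/(L^7+mL^{-3})$. This is $U$ plus an affine function. Let

$$K=\left\lceil\frac{2JL^{35}}{\sqrt\varepsilon}\right\rceil,\qquad \theta_k=\frac2{k+2J},\qquad h=J\theta_{K-1}\le L^{-35}\sqrt\varepsilon,$$

$$H_j(t)=\sum_i\frac{w_iv_{ij}^2}{1+hv_{ij}t},\qquad t\ge0.$$

Each $H_j$ is positive. Otherwise, we could increase pixel $j$ of $\bar x$ until the boundary of $\mathcal K$ is reached, and (5) would fail.

Define $\psi_j$ by $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''(t)=H_j(t_-)$, where $t_-$ is the largest element of $\{0,2^{-L},2^{-L+1},\ldots,2^L\}$ not exceeding $t$. The function $\psi_j$ is continuously differentiable and piecewise quadratic. By (11),

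$$\psi_j''\ge H_j\ \text{ on }[0,\infty),\qquad \psi_j''\le2H_j\ \text{ on }[0,2^L]. \tag{25}$$

Put $D_j(a,b)=\psi_j(a)-\psi_j(b)-\psi_j'(b)(a-b)$ and $D(x,x')=\sum_jD_j(x_j,x_j')$.

Start from $x^0=\zeta^0=0$. For $k=0,\ldots,K-1$, choose a pixel $j$ uniformly at random and set

$$\begin{aligned}\hat x^k&=(1-\theta_k)x^k+\theta_k\zeta^k,\\ \zeta_j^{k+1}&=\arg\min_{t\ge0}\left\{t\,\partial_jP(\hat x^k)+J\theta_kD_j(t,\zeta_j^k)\right\},\\ x^{k+1}&=\hat x^k+J\theta_k(\zeta^{k+1}-\zeta^k).\end{aligned} \tag{26}$$

The other coordinates of $\zeta$ are unchanged.

**Proposition 4.** *Under the assumptions of Theorem 3(i), the point $z^m=x^K$ is nonnegative and satisfies (9) with probability at least $1-L^{-11}$. Given the linear term of $P_m$, its expected cost is $dJ\varepsilon^{-1/2}L^{O(1)}$ operations.*

*Proof.* We first show that $\hat x^k\ge J\theta_k\zeta^k$. This holds for $k=0$. If it holds for $k$, then $x^{k+1}\ge J\theta_k\zeta^{k+1}\ge0$. The induction continues because

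$$(1-\theta_{k+1})J\theta_k+\theta_{k+1}=\theta_{k+1}\left(J+1-\frac J{k+2J}\right)\ge J\theta_{k+1}.$$

Consider the point obtained by adding $J\theta_k(t-\zeta_j^k)$ to coordinate $j$ of $\hat x^k$, where $t\ge0$. It is nonnegative, and its $j$th coordinate is at least $ht$. Since $\Phi''(\delta_i(x))\le1/(1+v_i^\top x)$, the second derivative of $P$ at this point with respect to $t$ is at most $(J\theta_k)^2H_j(t)$.

Let $u$ be the minimizer in Theorem 3(i). By (25) and the optimality condition in (26),

$$\begin{aligned}P(x^{k+1})&\le P(\hat x^k)+J\theta_k\,\partial_jP(\hat x^k)(\zeta_j^{k+1}-\zeta_j^k)+(J\theta_k)^2D_j(\zeta_j^{k+1},\zeta_j^k)\\ &\le P(\hat x^k)+J\theta_k\,\partial_jP(\hat x^k)(u_j-\zeta_j^k)+(J\theta_k)^2\left[D(u,\zeta^k)-D(u,\zeta^{k+1})\right].\end{aligned}$$

Put $E_k=\mathbb EP(x^k)-P(u)\ge0$. Averaging over $j$ and using convexity gives

$$E_{k+1}\le(1-\theta_k)E_k+(J\theta_k)^2\,\mathbb E\left[D(u,\zeta^k)-D(u,\zeta^{k+1})\right].$$

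Since $(1-\theta_{k+1})/\theta_{k+1}^2\le1/\theta_k^2$ and $\theta_0=1/J$, division by $\theta_k^2$ and summation yield

$$E_K\le h^2\left[P(0)-P(u)+D(u,0)\right]. \tag{27}$$

Optimality of $u$ gives $\langle\nabla P(u),u\rangle=0$. By Taylor's formula, (4), and (6),

$$P(0)-P(u)\le\sum_iw_i\int_0^{v_i^\top u}\frac{t\,dt}{1+t}\le\sum_iw_iv_i^\top u\le2L+4U(u).$$

By (25),

$$D(u,0)\le\sum_ju_j\psi_j'(u_j)\le\frac2h\sum_iw_i\sum_jv_{ij}u_j\log(1+hv_{ij}u_j).$$

A ray with $v_i^\top u\le4$ contributes at most $32w_i$ to the last expression. For any other ray, (4) gives $v_i^\top u\le8\Phi(\delta_i(u))$, and the logarithms are at most $2L$. Hence

$$D(u,0)\le32L+32LU(u)/h.$$

Substituting in (27) and using $U(u)\le2L^{13}G$ and $\varepsilon\le\min(1,G)$, we get

$$E_K\le34Lh^2+72L^{14}hG\le L^{-20}G.$$

The expected error in $P_m$ is at most $2L^7E_K\le L^{-12}G$. Markov's inequality now gives the stated probability.

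For the cost, we store $x^k-\zeta^k$ as a scalar times a vector, as in [21]. By (26), a step changes the scalar, one entry of this vector, and one entry of $\zeta^k$. We maintain the inner products of both vectors with $v_i$ for $i\in B$. The minimization in (26) is solved exactly by examining $O(L)$ quadratic pieces. A step thus costs $O(L)$ plus a constant times the number of rays in $B$ that meet pixel $j$. Its expected cost is $O(L+d|B|/J)=dL^{O(1)}$. □

We can now prove the main result. Operations are counted in exact real arithmetic, with unit cost for comparisons, square roots, logarithms, and uniform or Gaussian random numbers.

**Theorem 5.** *Let $A\in R_+^{I\times J}$ have no zero row or column and at most $d$ nonzero entries per row. Let $y,r\in R_+^I$, $N=\sum_iy_i>0$, $s\in R_{++}^J$, and $0<\varepsilon\le1$. A randomized algorithm computes $x\ge0$ in*

$$O\left(d\left(I+\frac J{\sqrt\varepsilon}\right)\log^{O(1)}\frac{2IJ}\varepsilon\right)$$

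*operations such that, with probability at least $0.9$, the function (1) satisfies*

$$W(x)\le\min_{x'\ge0}W(x')+\varepsilon N.$$

*The implied constants are absolute.*

*Proof.* Run the system of Section 2 with the subsets of Theorem 2 and the iteration (26). By Proposition 1, $V(\bar x)\le G$ holds initially.

If this inequality holds at the start of a round, the subset is balanced and all $n=L^{10}$ switching conditions hold, except with probability at most $6/L$. Theorem 3(ii) then gives the inequality for the next round. Thus all rounds succeed with probability at least $0.94$. In that event, the output satisfies $f(\bar x)-f(e)\le\varepsilon$ by (12). Undoing the normalization gives the assertion about $W$.

A round uses one application of Theorem 2, at most $n$ full gradients at a cost of $O(dI)$ each, and $n$ applications of Proposition 4. The expected work up to the first failure therefore has the stated order. We abort if the work exceeds $100$ times this bound or if a step is undefined. This reduces the success probability by at most $0.01$. □

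Repeating the algorithm and keeping the image with the smallest $W$ makes the failure probability exponentially small.

For list-mode data with $N$ events and known sensitivities $s$, we have $I\le N$. A total log-likelihood error $\tau\le N$ then costs $\tilde O(N+J\sqrt{N/\tau})$ ray operations. In particular, if $N\ge J^2$, the likelihood is maximized to within a constant factor in $\tilde O(N)$ ray operations.

For $r=0$ and $s_j=1$, dividing the output by its sum gives the same complexity bound for an error $\varepsilon$ in the average log-likelihood of mixture proportions. The same holds for the empirical growth rate of a portfolio.

## 5. Example

We finally show that explicit integration of the undivided system cannot give the bound of Theorem 5. The argument is the standard one based on the finite speed at which information propagates.

A *full-data method with $k$ projections* starts from $y$ and all-ones vectors. It may multiply a vector by $A$ or $A^\top$, at most $k$ times in total. It may also apply any function to corresponding entries of earlier vectors, provided that the same function is used at every index. The function may depend on the data in any way. With a uniform initial image and one subset, this class contains the power-based, rescaled, and Runge-Kutta methods of [4], with arbitrary step sizes and with or without momentum.

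**Proposition 6.** *Let $T\ge8$ be an integer, let $J$ be a multiple of $2T$, and let $I$ be a multiple of $J$. There is a consistent problem with $d=2$ and $r=0$ on which every nonnegative output of a full-data method with $k\le T/4$ projections satisfies*

$$W(x)-\min W\ge\frac N{256T^2}.$$

*Proof.* First let $I=J=2T$, with indices modulo $2T$. Put

$$(Ax)_i=\frac{x_i+x_{i+1}}2,\qquad s_j=1,\qquad e_j=1+(-1)^j\frac{|j|}T\quad(|j|\le T),\qquad y=Ae.$$

Then $N\le4T$, and $y_i=1-(-1)^i/(2T)$ for $0\le i<T$.

By induction, every vector available after $k$ projections depends only on the parity of the index on $[k,T-1-k]$. Hence $Ax$ is constant on $[k,T-2-k]$. This interval contains at least $T/8$ disjoint pairs of adjacent rays. Since $\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2$, each pair contributes at least

$$\tfrac12\left(\sqrt{y_i}-\sqrt{y_{i+1}}\right)^2\ge\frac1{8T^2}$$

to $\mathrm{KL}(y,Ax)=W(x)-\min W$. The total is at least $1/(64T)\ge N/(256T^2)$.

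In the general case, take $J/(2T)$ disjoint copies and split each ray, together with its count, into $I/J$ equal parts. The same argument applies. □

Taking $T$ of order $\varepsilon^{-1/2}$ shows that these methods need order $I/\sqrt\varepsilon$ ray operations in the worst case. Up to logarithms, the bound of Theorem 5 is smaller by the factor $\min(I/J,\varepsilon^{-1/2})$.

## 6. Concluding Remarks

We have shown that unpenalized Poisson maximum-likelihood reconstruction to an error $\varepsilon$ per count takes $\tilde O(I+J/\sqrt\varepsilon)$ ray operations with a randomized method, for arbitrary nonnegative matrices and data. For the switched system constructed here, the parameter choice raised in [4] has a rule that is valid for every scanner geometry: a subset should contain about as many rays as there are pixels, and each subsystem should be run almost to equilibrium. The balance needed for this rule is computed from the data.

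The powers of the logarithm in our proof are far too large for direct use, and we have not performed numerical experiments. Proposition 6 applies only to full-data methods, so it does not show that the term $J/\sqrt\varepsilon$ is optimal among all algorithms. That question and the extension to spatial penalties are not settled here.

## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Transactions on Medical Imaging*, vol. 1, pp. 113–122, 1982.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Transactions on Medical Imaging*, vol. 13, pp. 601–609, 1994.

[3] D. Hwang and G. L. Zeng, "Convergence study of an accelerated ML-EM algorithm using bigger step size," *Physics in Medicine and Biology*, vol. 51, pp. 237–252, 2006.

[4] K. Tateishi, Y. Yamaguchi, O. M. Abou Al-Ola, and T. Yoshinaga, "Continuous analog of accelerated OS-EM algorithm for computed tomography," *Mathematical Problems in Engineering*, 2017.

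[5] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Brazilian Journal of Probability and Statistics*, vol. 6, 1992.

[6] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601.

[7] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335.

[8] S. Ahn and J. A. Fessler, "Globally convergent ordered subsets algorithms: application to tomography," *IEEE Nuclear Science Symposium Conference Record*, 2001.

[9] M. J. Ehrhardt, P. Markiewicz, and C.-B. Schönlieb, "Faster PET reconstruction with non-smooth priors by randomization and preconditioning," *Physics in Medicine and Biology*, vol. 64, 225019, 2019.

[10] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: sharp analysis and variance reduction," arXiv:2104.09813.

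[11] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, "Fast minimization of expected logarithmic loss via stochastic dual averaging," arXiv:2311.02557.

[12] Y. T. Lee, Z. Song, and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," *Conference on Learning Theory*, 2019.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, 2016.

[14] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford, "Leverage score sampling for faster accelerated regression and ERM," *Algorithmic Learning Theory*, 2020.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying generalized linear models," *ACM Symposium on Theory of Computing*, 2024.

[16] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica*, vol. 162, pp. 73–141, 1989.

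[17] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM Journal on Computing*, vol. 40, pp. 1913–1926, 2011.

[18] Yu. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, pp. 221–259, 2009.

[19] N. Doikov and Yu. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM Journal on Optimization*, vol. 30, pp. 3146–3169, 2020.

[20] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *International Conference on Machine Learning*, 2014.

[21] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM Journal on Optimization*, vol. 25, pp. 1997–2023, 2015.

[22] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman proximal gradient methods for relatively smooth convex optimization," arXiv:1808.03045.

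[23] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, "A fast scale-invariant algorithm for non-negative least squares with non-negative data," *Advances in Neural Information Processing Systems*, 2022.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
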